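# Sharp decay rates for large perturbations in semilinear parabolic optimal control and a turnpike at the boundary blow-up solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far back in time a large terminal perturbation of the extremal equations is felt. We consider the heat equation with absorption $|x|^{p-1}x$, $p\ge2$, controlled on a smooth subregion with connected complement. A nonnegative perturbation of size $R$, a fixed portion of which lies outside the control region, keeps the adjoint state large for a time $\nu^{-1}\log R+O(1)$. Here $\nu$ is the principal eigenvalue of the linearization at the boundary blow-up solution of the uncontrolled region. In the middle of this period the state follows that solution. Under a spectral gap condition, the upper bound holds for perturbations of arbitrary sign. For zero initial state and target, the critical rate in the sensitivity estimate for minimizers, taken over nonnegative perturbations of all sizes, is the minimum of $\nu$ and the rate of the linearized problem. Examples show that either one can be the smaller.

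## 1. Introduction

In this paper we study the effect of large perturbations on the first-order optimality conditions, or extremal equations, of semilinear parabolic control problems. Grüne, Schaller and Schiela [11] proved, under stabilizability and positivity assumptions, that solutions of these equations depend Lipschitz continuously on the right-hand side in norms scaled by $e^{-\mu t}$, uniformly in the horizon $T$. Their result involves two norms. The effect of a perturbation is estimated by its scaled norm, but the perturbation has to be small in the unscaled norm. Without this restriction, the estimate would say that a perturbation of size $R$ at time $T$ is felt for a time of at most $\mu^{-1}\log R+O(1)$. We ask how long it is actually felt, and whether the linearized problem predicts the answer.

The question matters in Model Predictive Control (MPC), where only the initial part of the optimal control is implemented. The grids proposed in [11] are very coarse near the end of the horizon, so the residuals there need not be small. The question also concerns the turnpike property, since it asks for the length of the final arc when the terminal data are far from the turnpike.

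We answer it for the absorption $f(x)=|x|^{p-1}x$, $p\ge2$, with Dirichlet boundary conditions and a smooth control region $\Omega_c$ whose complement $D$ is connected. Let $X$ be the steady state in $D$ that is infinite on the interface with $\Omega_c$, and let $\nu$ be the principal eigenvalue of $-\Delta+f'(X)$ in $D$.

- Let the terminal perturbation be nonnegative, of norm $R$, with a fixed portion in $D$. Then every adjoint state satisfies $1+\|\lambda(t)\|\asymp1+Re^{-\nu(T-t)}$. While this quantity is large, and away from the ends of the horizon, the state is close to $X$. The initial part of the control stays bounded if and only if $T-\nu^{-1}\log R$ stays bounded from below (Theorem 10).
- The upper bound holds for perturbations of arbitrary sign if $\nu$ is less than an explicit two-phase eigenvalue $\Lambda$ of $D$ (Theorem 11).
- Let the initial state and target be zero, and consider minimizers. The critical rate of the sensitivity estimate is the linear rate $\mu_{\rm lin}$ for perturbations in the unit ball. It is $\min\{\mu_{\rm lin},\nu\}$ for nonnegative perturbations of arbitrary size (Theorem 15).

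The first two results allow arbitrary bounded initial states and targets, and they do not use optimality. The exponent $\nu$ depends neither on the cost functional nor on the strength of the nonlinearity. For the cubic equation in three dimensions with a small control region and cheap control, we show that $\nu<\mu_{\rm lin}$. There the linearized problem underestimates the required horizon by a constant factor.

We briefly review related work. Exponential sensitivity for linear quadratic problems is treated in [10]. The nonlinear results in [11, 15, 21] are local, as are the turnpike theorems in [20, 22]. Huang and Song [13] obtain every rate below the linear dichotomy rate for small perturbations of a terminal reward in discrete time. Pal, Chiu and Gupta [17] bound the length of the final arc logarithmically in the terminal residual, which has to be small in the nonlinear case. Large initial data are admitted in the turnpike theorems of [8, 18], and Grüne and Sperl [12] study spatial decay around the zero solution. None of these works identifies the rate for large perturbations.

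The function $X$ goes back to Keller [14] and Osserman [16]. In control theory, such blow-up solutions are known as obstructions to approximate controllability. The work closest to ours in this respect is that of Díaz and Ramos [7], who study this obstruction numerically on a fixed horizon as a terminal penalty tends to infinity. To our knowledge, neither the role of $X$ as a turnpike nor that of $\nu$ as a sensitivity exponent has been observed before.

The mechanism is a feedback between the two equations. A large adjoint state produces a large control. This pushes the state towards $X$, and the resulting potential $f'(x)$ damps the adjoint state. The difficulty is that state and adjoint state evolve in opposite directions of time, so neither can be estimated first.

Section 2 introduces the problem and the three rates. Section 3 contains bounds that do not depend on the size of the perturbation, and Section 4 resolves the feedback just described. The main results follow in Section 5 and are illustrated in Section 6.

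## 2. Setting and preliminaries

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded smooth domain. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L_2(\Omega)$, and $e^{t\Delta}$ for the Dirichlet heat semigroup. The Dirichlet eigenvalues of a domain $G$ are denoted by $\sigma_k(G)$, and $\sigma_1:=\sigma_1(\Omega)$. For $p\ge2$ we set
$$f(x)=|x|^{p-1}x,\qquad a=\frac2{p-1},\qquad \beta=a+2=ap .$$

**Assumption 1.** The control region $\Omega_c\subset\Omega$ is open and nonempty, and $D:=\Omega\setminus\overline{\Omega_c}$ is nonempty and connected. The interface $\Gamma:=\Omega\cap\partial\Omega_c$ is a compact smooth hypersurface with $\Omega_c$ on one side and $D$ on the other.

The set $\Sigma:=\partial D\setminus\Gamma\subset\partial\Omega$ may be empty. Let $\rho$ be the distance to $\Gamma$, and let $d$ be the signed distance to $\partial D$, positive in $D$. Then $|d|\le\rho$. Fix $h_0\in(0,\frac13]$ such that $d$ is smooth on $\{|d|\le4h_0\}$ and $\operatorname{dist}(\Gamma,\partial\Omega)>8h_0$.

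Let $\chi$ be the characteristic function of $\Omega_c$ and let $\alpha>0$. For bounded data $x_0$, $x_{\rm d}$, $\varepsilon_T$ we consider
$$\begin{aligned}&\min_{u\in L_\infty((0,T)\times\Omega_c)}\ \frac12\int_0^T\|x-x_{\rm d}\|^2+\alpha\|u\|^2\,dt-\langle\varepsilon_T,x(T)\rangle\\ &\text{s.t. } x'-\Delta x+f(x)=\chi u,\qquad x|_{\partial\Omega}=0,\qquad x(0)=x_0 .\end{aligned}\tag{1}$$
The target $x_{\rm d}$ may depend on time. The extremal equations, with homogeneous Dirichlet conditions, are
$$\begin{aligned}x'-\Delta x+f(x)&=\chi u,&x(0)&=x_0,\qquad u=\alpha^{-1}\chi\lambda,\\-\lambda'-\Delta\lambda+f'(x)\lambda&=x_{\rm d}-x,&\lambda(T)&=\varepsilon_T .\end{aligned}\tag{2}$$
This is the perturbed system of [11] with the perturbation placed in the terminal condition. Remark 12 covers perturbations of the dynamics.

An *extremal* is any bounded weak solution of (2). Extremals belong to $C([0,T];L_2(\Omega))$. Away from $t=0$ and $t=T$ they have maximal $L_q$-regularity for all $q<\infty$, which justifies the computations below.

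The positive constants $c,C,\theta$ may change from line to line. They depend on $\Omega,\Omega_c,p,\alpha$, on bounds for $\|x_0\|_\infty$ and $\|x_{\rm d}\|_\infty$, and on the fixed parameters in the respective statement. They never depend on $T$, on $\varepsilon_T$ or on the extremal. We write $A\asymp B$ if $cB\le A\le CB$.

**Lemma 2.** *There is a unique nonnegative solution of*
$$\Delta X=X^p\ \text{ in }D,\qquad X=0\ \text{ on }\Sigma,\qquad X\to\infty\ \text{ at }\Gamma,\tag{3}$$
*and $\rho^2X^{p-1}\to a(a+1)$ as $\rho\to0$. The Dirichlet operator $-\Delta+f'(X)$ in $D$ has a positive principal eigenfunction $\psi$. It satisfies $\psi\le C\rho^2$, and its extension by zero lies in $H^2(\Omega)\cap H_0^1(\Omega)$.*

*Proof.* The statements on $X$ are classical, cf. [2, 14, 16]. It is the increasing limit of the solutions with finite constant values on $\Gamma$. The asymptotics follow by comparison near $\Gamma$ with $(1\pm\epsilon)(a(a+1))^{1/(p-1)}(\rho\mp s)^{-a}\pm K$ and $s\to0$. They imply uniqueness, since $(1+\epsilon)X$ is a supersolution.

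By Hardy's inequality the form domain of the operator is $H_0^1(D)$. Hence $\psi$ exists. Let $\nu$ be its eigenvalue. Then $\psi$ is bounded, because $-\Delta\psi\le\nu\psi$. Since $\rho^2f'(X)\to(a+1)(a+2)>2$, in a thin strip along $\Gamma$ we have $f'(X)\ge\nu$ and $(-\Delta+f'(X)-\nu)\rho^2\ge0$. The maximum principle gives $\psi\le C\rho^2$. Thus $\Delta\psi$ is bounded, $\psi\in H^2(D)\cap C^1(\overline D)$, and $\nabla\psi=0$ on $\Gamma$. ∎

**Definition 3.** With all functions normalized in $L_2$, we set
$$\begin{aligned}\nu&:=\min\Big\{\int_D|\nabla v|^2+f'(X)v^2:\ v\in H_0^1(D)\Big\},\\ \mu_{\rm lin}^2&:=\min\big\{\|\Delta v\|^2+\alpha^{-1}\|\chi v\|^2:\ v\in H^2(\Omega)\cap H^1_0(\Omega)\big\},\\ \Lambda(D)&:=\inf\big\{\tfrac12(\|\nabla v_1\|^2+\|\nabla v_2\|^2):\ v_i\in H_0^1(D),\ v_1v_2=0\big\}.\end{aligned}\tag{4}$$

We abbreviate $\Lambda=\Lambda(D)$. Since $v_1$ and $v_2$ are orthogonal, $\Lambda\ge\frac12(\sigma_1(D)+\sigma_2(D))$.

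Given an extremal, put $V:=f'(x)\ge0$ and consider the homogeneous adjoint equation
$$-v'-\Delta v+Vv=0,\qquad v|_{\partial\Omega}=0 .\tag{5}$$
Its solutions satisfy $v^\pm(t)\le e^{(s-t)\Delta}v^\pm(s)$ for $t\le s$. In particular, the $L_q$-norms of $v$ and $v^\pm$ are nondecreasing in $t$, and
$$\|v(t-1)\|_\infty\le C\|v(t)\|_{L_1},\qquad\|v(t)\|_\infty\le Ce^{-\sigma_1(s-t)}\|v(s)\|_\infty .\tag{6}$$
Throughout, $\ell$ is the solution of (5) with $\ell(T)=\varepsilon_T$. The function $\zeta\ge1$ solves $-\Delta\zeta=1$ in $\Omega$ with $\zeta=1$ on $\partial\Omega$.

**Lemma 4.** *Every extremal satisfies $|\lambda-\ell|\le C$ in $\Omega$ and $|x|\le X+Ce^{-\sigma_1t}$ in $D$. In particular,*
$$|x|\le C\rho^{-a},\qquad V\le C_V\rho^{-2}\le C_Vd^{-2}\qquad\text{in }D.\tag{7}$$

*Proof.* As $p\ge2$, we have $|x_{\rm d}-x|\le C(1+V)\le C(-\Delta\zeta+V\zeta)$. Hence $|\lambda-\ell|\le C\zeta$. The function $X+e^{t\Delta}|x_0|$ is a supersolution of the uncontrolled equation in $D$ and is infinite on $\Gamma$. It therefore dominates $\pm x$. ∎

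The first bound does not use the state equation. It also holds for the minimizers of (1) under an additional constraint $|u|\le k$, which exist and satisfy the usual projection formula [23]. The constraint is thus inactive for large $k$. Consequently (1) has minimizers, and all of them are extremals; see [5] for a related argument.

## 3. Bounds that are independent of the perturbation

### 3.1. An interior bound in the control region

We first show that no perturbation can make the adjoint state large in the interior of $\Omega_c$. The proof applies the test function method for Keller–Osserman estimates, cf. [3], to the coupled system.

**Theorem 5.** *For $0<t<T$ and $y\in\Omega_c$ let $r=\min\{1,\rho(y),\sqrt t,\sqrt{T-t}\}$. Then every extremal satisfies $|\lambda(t,y)|\le Cr^{-\beta}$.*

*Proof.* Let $Q_r=(t-r^2,t+r^2)\times B_r(y)$. Choose a cutoff $0\le\omega\le1$ with compact support in $Q_r$, such that $\omega=1$ on $Q_{r/2}$ and $|\omega'|+|\Delta\omega|+|\nabla\omega|^2\le Cr^{-2}$. Put $\xi=\omega^8$ and, where $\omega>0$, $w=(r\omega)^{-2}\ge1$. Then
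$$|\xi'|+|\Delta\xi|\le Cw\xi,\qquad|\nabla\xi|\le Cw^{1/2}\xi,\qquad|(w\xi)'|+|\Delta(w\xi)|\le Cw^2\xi .$$
All integrals below are over $(0,T)\times\Omega_c$. No boundary terms occur, since $\xi$ vanishes near $\Gamma$ and $x,\lambda$ vanish on $\partial\Omega$.

Test the adjoint equation with $x\xi$. Using the state equation, $Vx=pf(x)$ and $(x_{\rm d}-x)x\le C$, we obtain
$$\iint u^2\xi+(p-1)\iint uf(x)\xi\le C\iint\xi+C\iint|u|\big(w|x|+w^{1/2}|\nabla x|\big)\xi .$$
Testing the state equation with $f(x)\xi$ and with $xw\xi$ gives
$$\iint uf(x)\xi\ge\iint|x|^{2p}\xi-C\iint w|x|^{p+1}\xi,$$
$$\iint w|\nabla x|^2\xi\le\iint w|ux|\xi+C\iint w^2x^2\xi .$$
We combine the three inequalities and apply Young's inequality to get
$$\iint(u^2+|x|^{2p})\xi\le C\iint\big(1+w^2x^2+w|x|^{p+1}\big)\xi\le\frac12\iint|x|^{2p}\xi+C\iint w^\beta\xi .$$
Since $\beta\le4$, we have $w^\beta\xi\le r^{-2\beta}$. By Lemma 4, the mean of $\chi\ell^2$ over $Q_{r/2}$ is therefore at most $Cr^{-2\beta}$. The function $\chi|\ell|$, extended by zero, is a subsolution of the backward heat equation in $Q_r$. The mean value inequality and Lemma 4 give the claim. ∎

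In particular,
$$|\ell|\le C_1|d|^{-\beta}\qquad\text{on }[1,T-1]\times\Omega_c .\tag{8}$$
The proof also applies to $\Omega_c=\Omega$, with $\rho=\infty$. In that case the adjoint state is bounded for $1\le t\le T-1$, whatever the perturbation. Large perturbations can thus travel only through the uncontrolled region.

### 3.2. Propagation of positivity

**Lemma 6.** *There is $k_0>0$ with the following property. For every compact $K\subset D$ there is $c_K>0$ such that every solution $v\ge0$ of (5) satisfies*
$$\min_Kv(t)\ge c_Ke^{-k_0(s-t)}\int_Kv(s)\qquad\text{for }s-t\ge\tfrac12 .$$

*Proof.* Fix a ball $B\Subset D$ and assume without loss of generality that $\overline B\subset K$. Choose a connected open set $D'$ with $K\subset D'\Subset D$. By (7), $V\le C$ on $D'$. Positivity of the Dirichlet heat kernel of $D'$ gives $\min_Kv(t-\frac14)\ge c\int_Kv(t)$.

We use this on the first and the last subinterval of $[t,s]$ of length $\frac14$. In between, we compare with the first Dirichlet eigenfunction of $B$. This gives the claim with $k_0=\sigma_1(B)+C_V\max_{\overline B}d^{-2}$. ∎

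Near $\partial D$ we use a barrier whose zero set moves.

**Lemma 7.** *There are $\gamma\ge2$ and $h_1\in(0,h_0]$ with the following property. Let $h$ and $J$ be positive Lipschitz functions of the reversed time $s=\mathrm{const}-t$ such that $h\le h_1$, $|h_s|\le1$ and $-(\gamma+\beta)J/h\le J_s\le0$. Then*
$$b:=J\big[(d+2h)^\gamma-(3h)^\gamma\big]\tag{9}$$
*satisfies $b\le J$ and $b_s-\Delta b+Vb\le0$ in $\Omega\cap\{-h<d<h_0\}$.*

*Proof.* Put $z=d+2h\in(h,1)$, and let $C_d$ be a bound for $|\Delta d|$ on $\{|d|\le h_0\}$. Then $\Delta b\ge J\gamma(\gamma-1-C_d)z^{\gamma-2}$. Where $d\le h$ we have $Vb\le0$. Where $d>h$ we have $z<3d$, so (7) gives $Vb\le9C_VJz^{\gamma-2}$. Finally,
$$b_s\le J\big[(2\gamma+\beta)3^\gamma h^{\gamma-1}+2\gamma z^{\gamma-1}\big]\le J\big[(2\gamma+\beta)3^\gamma h_1+2\gamma\big]z^{\gamma-2}.$$
Choose $\gamma$ with $\gamma(\gamma-3-C_d)\ge9C_V+1$, and then $h_1\le h_0$ with $(2\gamma+\beta)3^\gamma h_1\le1$. ∎

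The next lemma shows that a relatively small negative part of $\ell$ becomes bounded within two units of time. It is in the spirit of the proof of the boundary Harnack principle by De Silva and Savin [6], with (8) taking the place of a boundary condition on $\Gamma$.

**Lemma 8.** *For every $\eta>0$ there are $\vartheta,c,C>0$ with the following property. Suppose that $3\le t_1\le T-1$, $Q>0$ and*
$$\|\ell(t_1)\|_\infty\le Q,\qquad\int_D\ell^+(t_1)\ge\eta Q,\qquad\ell(t_1)\ge-\vartheta Q .$$
*Then $\ell(t_1-2)\ge-C$ and $\int_D\ell^+(t_1-2)\ge cQ$.*

*Proof.* Choose a compact set $K\subset D$ that contains $\{d\ge h_1/2\}$ and satisfies $|D\setminus K|\le\eta/2$. By Lemma 6, the solution of (5) with value $\ell^+(t_1)$ at $t_1$ is at least $2c_0Q$ on $[t_1-2,t_1-1]\times K$, where $c_0=c_0(\eta)$. Let $\vartheta=c_0h_1^\gamma$ and $J_0=c_0Q$. Then $\ell\ge J_0$ on this set, which proves the second claim. Moreover, $\ell\ge-\vartheta Q$ for $t\le t_1$.

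Define $h_*$ by $J_0h_*^{\gamma+\beta}=C_1$. If $h_*\ge h_1$, then $Q\le C$ and we are done. Otherwise we use (9) with $s=t_1-1-t$ in two phases. First $h$ decreases with unit speed from $h_1$ to $h_*$, with $J=J_0$. Then $h$ increases with unit speed back to $h_1$, with $J=C_1h^{-\gamma-\beta}$. This takes less than one unit of time, and throughout $J\le J_0$ and $Jh^{\gamma+\beta}\ge C_1$.

We check that $b\le\ell$ on the parabolic boundary.

- On $d=h_0$ we have $b\le J_0\le\ell$.
- On $d=-h$ we have $b\le-Jh^\gamma\le-C_1h^{-\beta}\le\ell$ by (8).
- On $\partial\Omega$ we have $d\le0$ and hence $b<0=\ell$.
- At $s=0$ we have $b\le J_0\le\ell$ where $d\ge h_1/2$. Elsewhere, $b\le-J_0h_1^\gamma(3^\gamma-(5/2)^\gamma)\le-\vartheta Q\le\ell$.

Hence $b\le\ell$. At the end of the second phase, $b\ge-3^\gamma C_1h_1^{-\beta}$. Outside the strip, $\ell$ is positive or bounded by (8). Thus $\ell\ge-C$ at that time, and so at all earlier times $t$. ∎

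## 4. The decay rate of a large nonnegative adjoint state

The following theorem is the core of the paper.

**Theorem 9.** *Let $C_0,\eta>0$ and $1\le t_1\le T-1$, and consider any extremal. Let $v\ge0$ solve (5) on $[0,t_1]$ with*
$$|v-\lambda|\le C_0,\qquad\int_Dv(t_1)\ge\eta\|v(t_1)\|_\infty>0 .\tag{10}$$
*Put $A(t)=\|v(t_1)\|_\infty e^{-\nu(t_1-t)}$. Then:*

*i) $1+\|v(t)\|\asymp1+A(t)$ on $[0,t_1]$.*

*ii) $|x-X|\le C\big(e^{-\theta t}+A(t)^{-\theta}\big)\rho^{-a-1/2}$ on $[0,t_1-1]\times D$.*

*iii) $\|u\|_{L_2((0,\tau)\times\Omega_c)}\ge cA(0)^\theta-C$ for $0<\tau\le t_1-1$, where $c$ and $C$ also depend on $\tau$.*

*Proof.* Let $M(t)=\|v(t)\|_\infty$. By (10), Lemma 6 and monotonicity,
$$\|v(t)\|\asymp M(t)\asymp M(t_1)\qquad\text{on }[t_1-1,t_1].$$

*Step 1: A lower bound for $v$.* We claim that there is $M_*\ge1$ such that
$$v(t)\ge cM(t)\,d^\gamma\ \text{ in }D\qquad\text{whenever }t\le t_1-1\text{ and }M(t)\ge M_* .\tag{11}$$
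Let $K=\{d\ge h\}$ with $h\le h_1$. For integers $0\le j\le t_1$ put $M_j=M(t_1-j)$ and $I_j=\int_Kv(t_1-j)$. Split $\Omega$ into $K$, the strip $\{|d|<h\}$, and the set $\{d\le-h\}$, on which Theorem 5 applies. Then (6) gives
$$M_{j+1}\le C_2hM_j+CI_j+Ch^{-\beta},$$
with $C_2$ independent of $h$. Fix $h$ so small that $q:=C_2h\le e^{-k_0}/2$ and $|D\setminus K|\le\eta/2$. Then $M_0\le2I_0/\eta$. Lemma 6 gives $I_i\le Ce^{k_0(j-i)}I_j$ for $i\le j$. Hence
$$M_j\le q^jM_0+C\sum_{i<j}q^{j-1-i}(I_i+1)\le C_3(I_j+1).$$

Put $M_*=\max\{1,2C_3\}$. For $t$ as in (11), choose $j$ with $t_1-j\in[t+1,t+2)$. Since $M_j\ge M(t)\ge2C_3$, we obtain $I_j\ge M(t)/(2C_3)$. By Lemma 6, $v\ge J:=cM(t)$ on $[t,t+\frac12]\times K$.

Now compare $v$ with (9) in $\{0<d<h_0\}$. We keep $J$ constant and let the width decrease from $h_1$ to $0$ as time runs back from $t+h_1$ to $t$. The comparison is valid because $b\le J$, while $b\le0$ wherever $d$ is at most the width. It gives $v(t)\ge Jd^\gamma$ in the strip and proves (11).

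If $M(t_1-1)<M_*$, then $M$ and $A$ are bounded, and all assertions follow from (7). Otherwise let $t_0$ be the first time in $[0,t_1-1]$ with $M(t_0)\ge M_*$. Then (11) holds on $[t_0,t_1-1]$. By (6), we also have $M(t)\ge ce^{\sigma_1(t-t_0)}$ there.

*Step 2: A lower bound for $x$ near $\Gamma$.* We have $u\ge\alpha^{-1}(v-C_0)$ in $\Omega_c$. Comparison with a constant therefore gives $x\ge-C$ on $[0,t_1]\times\Omega$. We claim that for $y\in D$ with $h:=\rho(y)\le h_0$, and for $t_0+2h^2\le t\le t_1-1$,
$$x(t,y)\ge c\,h^{-a}\min\{1,\,M(t-h^2)h^{\gamma+\beta}\}-C .\tag{12}$$

Put $s=t-h^2$, $I=(s-h^2,s)$ and $B=B_{h/4}(y)$. Let $B_c\subset\Omega_c$ be the ball of the same radius around the mirror image of $y$ with respect to $\Gamma$. Let $\varphi$ solve (5) on $I$ with $\varphi(s)=\chi_B/|B|$. Then $\varphi\ge0$ and $\int_\Omega\varphi\le1$. By (11), $v\ge cM(s)h^\gamma|B|\varphi$ on $I\times\Omega$.

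We test the state equation with $\varphi$ and use $Vx-f(x)=(p-1)f(x)\ge(p-1)|x|^p-C$. This yields
$$\frac1{|B|}\int_Bx(s)\ge(p-1)\iint_{I\times\Omega}|x|^p\varphi+cM(s)h^\gamma|B|\iint_{I\times B_c}\varphi^2-C .\tag{13}$$

Let $\varphi_0$ be the counterpart of $\varphi$ for $V=0$. The balls $B$ and $B_c$ lie in a common ball of radius $2h$ inside $\Omega$. By scaling, $\iint_{I\times B_c}\varphi_0\ge2c_0h^2$ for some $c_0>0$. By Duhamel's formula, $\int_\Omega(\varphi_0-\varphi)\le\iint_{I\times\Omega}V\varphi$ at each time in $I$. Hence
$$\iint_{I\times\Omega}V\varphi\ge c_0\qquad\text{or}\qquad\iint_{I\times B_c}\varphi\ge c_0h^2 .$$
In the first case, Hölder's inequality and $\iint\varphi\le h^2$ give $\iint|x|^p\varphi\ge ch^{-a}$. In the second case, the Cauchy–Schwarz inequality gives $|B|\iint_{I\times B_c}\varphi^2\ge ch^2$. In both cases, (13) shows that the mean of $x(s)$ over $B$ satisfies the lower bound in (12).

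Finally, by (7), the function $z=x+C\ge0$ satisfies $z'-\Delta z+C_Vh^{-2}\cdot4z\ge0$ in $B_{h/2}(y)$. Comparison with the heat kernel of this ball gives $z(t,y)\ge c|B|^{-1}\int_Bz(s)$. This proves (12).

*Step 3: Convergence of the state to $X$.* Put $r(t)=e^{-\sigma_1(t-t_0)/(\gamma+\beta)}$. By (12) and Lemma 2, there is $c_1\in(0,1)$ such that, for every sufficiently small $h_2$,
$$x\ge c_1X\qquad\text{if }t_0+1\le t\le t_1-1\text{ and }r(t)\le\rho\le h_2 .$$
The difference $w=X-x$ solves $w'-\Delta w+gw=0$ in $D$, where $g=\int_0^1f'(x+\lambda_0w)\,d\lambda_0\ge0$. On the set above,
$$g\ge\frac{1-c_1^p}{1-c_1}X^{p-1},$$
and the factor in front of $X^{p-1}$ exceeds one. Choose $\kappa\in(a,a+\frac12)$ with $\kappa(\kappa+1)<a(a+1)\frac{1-c_1^p}{1-c_1}$. By Lemma 2 we can then fix $h_2\le r(t_0+1)$ such that $(-\Delta+g-1)\rho^{-\kappa}\ge0$ on that set.

Let $\Phi$ be a smooth positive function on $\overline D\setminus\Gamma$ that equals $\rho^{-\kappa}$ for $\rho\le h_2$. Put $W=\Phi+L\zeta$ and
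$$\delta=\min\Big\{\frac1{2\max\zeta},\ \frac{\sigma_1(\kappa-a)}{\gamma+\beta}\Big\}.$$
Define $t_2$ by $r(t_2)=h_2$. Then $t_2-t_0$ is a constant. For a large constant $L$, the function $e^{-\delta(t-t_0)}W$ is a supersolution for $w$ in $\{t_2<t<t_1-1,\ \rho>r(t)\}$.

We have $w=0$ on $\Sigma$ and $|w|\le C\rho^{-a}$ in $D$. This gives $w\le Ce^{-\delta(t-t_0)}W$ both for $t\le t_2$ and for $\rho\le r(t)$. By comparison, the same bound holds everywhere. Since $-w\le Ce^{-\sigma_1t}$ by Lemma 4, we conclude that
$$|x-X|\le Ce^{-\delta(t-t_0)}\rho^{-a-1/2}\qquad\text{on }[0,t_1-1]\times D .\tag{14}$$

*Step 4: The rate.* Let $m(t)=\langle v(t),\psi\rangle$. By (11), $m\asymp\|v\|\asymp M$ on $[t_0,t_1-1]$. By Lemma 2 we may integrate by parts without boundary terms, which gives
$$m'=\nu m+\int_D\big(f'(x)-f'(X)\big)\psi v .$$
By (7), $|f'(x)-f'(X)|\le C\rho^{a-2}|x-X|$. Together with $\psi\le C\rho^2$ and (14), this bounds the integrand by $Ce^{-\delta(t-t_0)}\rho^{-1/2}M$. Since $\rho^{-1/2}$ is integrable,
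$$|(\log m)'-\nu|\le Ce^{-\delta(t-t_0)}\qquad\text{on }[t_0,t_1-1].$$
The integral of the right-hand side is bounded independently of $t_0$ and $t_1$. Hence $\|v\|\asymp M\asymp A$ on $[t_0,t_1]$.

If $t_0=0$, this is i), and (14) gives ii). If $t_0>0$, then $M(t_0)=M_*$ by continuity, so $A(t_0)\asymp1$. Thus $M$ and $A$ are bounded on $[0,t_0]$, and $e^{-\delta(t-t_0)}\asymp A(t)^{-\delta/\nu}$. Again i) and ii) follow.

For iii) we may assume that $A(0)$ is large. Then $t_0=0$ and $M\ge cA(0)$. With $h=A(0)^{-1/(\gamma+\beta)}$, estimate (12) gives $x\ge ch^{-a}$ for $\tau/2\le t\le\tau$ and $h\le d=\rho\le2h$. Testing the state equation with $f(x)$, we obtain
$$\int_0^\tau\|u\|^2\,dt+C\ge\int_0^\tau\|f(x)\|^2\,dt\ge c\,h^{1-2\beta}.$$
This proves iii). ∎

## 5. Sharp turnpike and sensitivity results

We begin with the exact reach of a nonnegative perturbation.

**Theorem 10.** *Let Assumption 1 hold, and let $\eta>0$, $\tau\in(0,1]$ and $T\ge3$. Suppose that $\varepsilon_T\ge0$, $R:=\|\varepsilon_T\|>0$ and $\int_D\varepsilon_T\ge\eta R$. Put $A(t)=Re^{-\nu(T-t)}$. Then every extremal satisfies*
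$$1+\|\lambda(t)\|\asymp1+A(t)\qquad\text{on }[0,T],$$
$$|x-X|\le C\big(e^{-\theta t}+A(t)^{-\theta}\big)\rho^{-a-1/2}\qquad\text{on }[0,T-2]\times D,$$
$$cA(0)^\theta-C\le\|u\|_{L_2((0,\tau)\times\Omega_c)}\le C(1+A(0)).$$

*Proof.* By the Cauchy–Schwarz inequality, $\int_K\varepsilon_T\ge\eta R/2$ for a compact set $K\subset D$ that depends only on $\eta$. Lemma 6 and (6) give $\int_D\ell(T-1)\asymp\|\ell(T-1)\|_\infty\asymp R$. By Lemma 4, Theorem 9 applies to $v=\ell$ with $t_1=T-1$. On $[T-1,T]$ we use the monotonicity of $\|\ell\|$. The upper bound for $u$ follows from that for $\lambda$. ∎

Thus the adjoint state becomes large at time $T-\nu^{-1}\log R+O(1)$. If this time is positive, the state then approaches $X$ exponentially fast and stays close to it until $T-2$. In this sense the final arc has its own turnpike, which is not a steady state of (2). In MPC terms, the implemented control remains bounded along a family of such problems exactly when $T-\nu^{-1}\log R$ is bounded from below.

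To treat perturbations of arbitrary sign, we estimate the product of the norms of the two phases, in analogy with the functional of Alt, Caffarelli and Friedman [1].

**Theorem 11.** *Let Assumption 1 hold and let $0<\mu\le\nu$. Suppose that $\mu<\Lambda$ or that $\varepsilon_T$ does not change sign. Then every extremal satisfies*
$$\|\lambda(t)\|\le C\big(1+\|\varepsilon_T\|e^{-\mu(T-t)}\big)\qquad\text{on }[0,T].$$
*In particular, if $\nu<\Lambda$, this holds with $\mu=\nu$ for all perturbations, and no larger rate is possible.*

*Proof.* By Lemma 4 it suffices to estimate $\ell$. We may assume that $T\ge4$ and $R:=\|\varepsilon_T\|>0$. Put $E(t)=Re^{-\mu(T-1-t)}$.

For small $h$, the set $D^h=\{d>-h\}\subset\mathbb R^n$ is the image of $D$ under a diffeomorphism that is $C^1$-close to the identity. Hence $\Lambda(D^h)\to\Lambda$ as $h\to0$. If $\mu<\Lambda$, we take $h$ so small that $\Lambda(D^h)\ge\mu$.

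Let $k=C_1h^{-\beta}$, $v_\pm=(\pm\ell-k)^+$ and $P_\pm=\|v_\pm\|$. By (8), for $t\in[1,T-1]$ the functions $v_\pm$ belong to $H_0^1(D^h)$, and $v_+v_-=0$. Testing (5) with them gives $\frac12(P_\pm^2)'\ge\|\nabla v_\pm\|^2$. Therefore $P_\pm$ are nondecreasing and at most $R$. If $\mu<\Lambda$, then $(\log P_+P_-)'\ge2\mu$ wherever $P_+P_->0$. It follows that
$$P_+P_-\le E^2\qquad\text{on }[1,T-1].\tag{15}$$
If $\varepsilon_T$ has one sign, (15) holds because one factor vanishes.

Let $L\ge e^\mu$ be a constant to be chosen. If $\max P_\pm<LE$ on $[3,T-1]$, the claim follows from the monotonicity of $\|\ell\|$. Otherwise let $t_2$ be the last time in this interval at which $\max P_\pm\ge LE$. Then $t_2\le T-2$, and the claim holds on $[t_2,T]$. By the symmetry of (2) under a change of all signs, we may assume that $P:=P_+(t_2)=LE(t_2)$.

The choice of $t_2$ and (15) give
$$P\le P_+(t_2+1)\le e^\mu P,\qquad P_-(t_2+1)\le e^{2\mu}L^{-2}P .$$
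Moreover, $\|\ell^\pm(t_2)\|_\infty\le CP_\pm(t_2+1)+k$ by parabolic smoothing. If $P\le L^2k$, then $\ell$ is bounded for $t\le t_2$, and we are done. Otherwise
$$\|\ell(t_2)\|_\infty\le Q:=C_4P,\qquad\ell(t_2)\ge-L^{-2}Q,$$
where $C_4$ is independent of $h$ and $L$. We may thus assume that $h$ was chosen with $C_4^2|D^h\setminus D|\le\frac12$. Then
$$P^2\le Q\int_D\ell^+(t_2)+Q^2|D^h\setminus D|$$
implies $\int_D\ell^+(t_2)\ge\eta Q$ with $\eta=1/(2C_4^2)$.

Now fix $L$ such that $L^{-2}\le\vartheta(\eta)$. With $t_1=t_2-2$, Lemma 8 gives $\ell(t_1)\ge-C$ and $\int_D\ell^+(t_1)\ge cQ$. The solution $v$ of (5) with $v(t_1)=\ell^+(t_1)$ therefore satisfies $|v-\ell|\le C$ and (10). Since $\mu\le\nu$, Theorem 9 i) yields
$$\|\ell(t)\|\le C\big(1+Qe^{-\nu(t_1-t)}\big)\le C(1+E(t))\qquad\text{for }t\le t_1 .$$
On $[t_1,t_2]$ we use monotonicity. The optimality of the rate $\nu$ follows from Theorem 10. ∎

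**Remark 12.** Suppose that bounded perturbations $\varepsilon_1$ and $\varepsilon_2$, supported in $[T_1,T]$, are added to the adjoint and the state equation, as in [11]. The restriction of a solution to $[0,T_1]$ is an extremal. The first part of the proof of Lemma 4 gives
$$\|\lambda(T_1)\|\le C+\|\varepsilon_T\|+\|\varepsilon_1\|_{L_1(T_1,T;L_2(\Omega))}.$$
Hence Theorem 11 applies on $[0,T_1]$ for $\mu\le\nu$, $\mu<\Lambda$. The size of $\varepsilon_2$ does not enter at all.

We now return to the scaled estimate of [11], in a pointwise-in-time form. For the rest of this section let $x_0=0$ and $x_{\rm d}=0$, so that the unperturbed optimal triple is zero.

**Definition 13.** For a class $\mathcal E\subset L_\infty(\Omega)$, the *critical rate* $\mu(\mathcal E)$ is the supremum of all $\mu>0$ for which there is $C$ such that
$$e^{-\mu t}\big(\|x(t)\|+\|u(t)\|+\|\lambda(t)\|\big)\le Ce^{-\mu T}\|\varepsilon_T\|\tag{16}$$
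for all $T>0$, $t\in[0,T]$, $\varepsilon_T\in\mathcal E$ and all minimizers of (1).

We need the sharp linear estimate. Its proof is a Riccati-type decoupling, cf. [20, 22], which is explicit here. Write $|g|_\mu=\sup_te^{-\mu t}\|g(t)\|$.

**Lemma 14.** *Let $0\le\mu<\mu_{\rm lin}$. On $[0,t_1]$, let*
$$x'-\Delta x=\alpha^{-1}\chi\lambda+g_2,\qquad x(0)=0,\qquad-\lambda'-\Delta\lambda=-x+g_1,\tag{17}$$
*with Dirichlet conditions. Then $|x|_\mu+|\lambda|_\mu\le CN$, where $N=e^{-\mu t_1}\|\lambda(t_1)\|+|g_1|_\mu+|g_2|_\mu$ and $C$ is independent of $t_1$.*

*Proof.* Let $\mathcal A=-\Delta$ and $\mathcal S=(\mathcal A^2+\alpha^{-1}\chi)^{1/2}$. Then $\mathcal S\ge\mu_{\rm lin}$ and $D(\mathcal S)=D(\mathcal A)$. Operator monotonicity of the square root gives $\mathcal A\le\mathcal S\le\mathcal A+\alpha^{-1/2}$. Hence $\Pi=\mathcal S-\mathcal A$ is bounded and $0\le\Pi\le\mathcal S$. The identity $\mathcal S\Pi+\Pi\mathcal A=\alpha^{-1}\chi$ holds on $D(\mathcal A^2)$ and extends to $D(\mathcal A)$. Consequently $w=x-\Pi\lambda$ satisfies
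$$w'+\mathcal Sw=g_2+\Pi g_1,\qquad w(0)=-\Pi\lambda(0),\qquad-\lambda'+\mathcal S\lambda=g_1-w .$$
By variation of constants,
$$\lambda(0)=\int_0^{t_1}e^{-2s\mathcal S}\,ds\ \Pi\lambda(0)+r,\qquad\|r\|\le CN .$$
The integral is at most $\frac12\mathcal S^{-1}$, and $\Pi\mathcal S^{-1}\Pi\le\Pi$. Taking the scalar product with $\Pi\lambda(0)$ gives $\|\Pi^{1/2}\lambda(0)\|\le CN$. Variation of constants now bounds first $|w|_\mu$ and then $|\lambda|_\mu$ by $CN$. ∎

We also use local controllability to trajectories, see [9] and [19, Lemma 2.1 and Remark 1]. It states that for every $K>0$ there are $r_K,C_K>0$ with the following property. Let $(x,u)$ be a trajectory on $[0,1]$ with bounded control and $\|x\|_\infty\le K$, and let $\|\tilde x_0-x(0)\|_\infty\le r_K$. Then some control $\tilde u$ with $\|\tilde u-u\|_\infty\le C_K\|\tilde x_0-x(0)\|_\infty$ steers $\tilde x_0$ to $x(1)$ in time one.

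**Theorem 15.** *Let Assumption 1 hold and let $x_0=0$, $x_{\rm d}=0$. Then*
$$\mu(\{\|\varepsilon_T\|\le1\})=\mu_{\rm lin},\qquad\mu(\{\varepsilon_T\ge0\})=\min\{\mu_{\rm lin},\nu\},$$
$$\min\{\mu_{\rm lin},\nu,\Lambda\}\le\mu(L_\infty(\Omega))\le\min\{\mu_{\rm lin},\nu\}.$$

*Proof.* *Lower bounds.* Let $\mu$ be less than the asserted lower bound for the class in question. Put $R=\|\varepsilon_T\|>0$, $R_1=\min\{R,1\}$ and $t_*=T-\mu^{-1}\log\max\{R,1\}$. We have to bound $\|x(t)\|+\|\lambda(t)\|$ by $CR_1e^{\mu(t-t_*)}$. Let
$$G(t)=\int_0^t\|x\|^2+\alpha\|u\|^2\,ds .$$
We first show that
$$\|x(t)\|+\|\lambda(t)\|\le CR_1\big(1+e^{\mu(t-t_*)}\big).\tag{18}$$
For $R>1$ this follows from Theorem 11 and $\|x(t)\|\le\int_0^te^{-\sigma_1(t-s)}\|u(s)\|\,ds$. For $R\le1$, comparison with the zero control gives $G(T)\le2R\|x(T)\|\le CR\,G(T)^{1/2}$. Hence $\|x(t)\|\le CR$, and the adjoint equation gives $\|\lambda(t)\|\le CR$. This proves (18).

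Estimate (18) yields the desired bound for $t\ge t_*-S$, for any fixed $S$. By Lemma 4, (6) and the maximum principle, it also shows that $\lambda$, $u$ and $x$ are uniformly bounded on $[0,t_*-1]\times\Omega$.

Next we use a competitor, as in [8, 18]. Let $t\le t_*-S-2$. Apply the zero control on $[0,t]$ and the control $u$ on $[t,t+S]$. The resulting state satisfies $|\tilde x-x|(t+s)\le e^{s\Delta}|x(t)|$ for $s\le S$. For a large fixed $S$, local controllability lets us rejoin the optimal trajectory at time $t+S+1$, and we follow it afterwards. The competitor has zero cost on $[0,t]$, and its remaining cost exceeds that of $u$ by at most $C\|x(t)\|$. Optimality gives $G(t)\le C\|x(t)\|$, and thus $G^2\le CG'$. Integration yields
$$G(t)\le\frac C{t_*-S-2-t}\qquad\text{for }t<t_*-S-2 .$$

For a fixed $q>2+n/2$, heat kernel estimates and the boundedness of $u$ give
$$\|x\|_{L_\infty((0,t)\times\Omega)}\le C\|u\|_{L_q((0,t)\times\Omega_c)}\le CG(t)^{1/q}.$$
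Hence $\|f'(x)\|_\infty$ is as small as we wish on $[0,t_1]$, where $t_1=t_*-S'$ and $S'$ is a large constant. If $t_1\le0$, there is nothing left to prove. Otherwise we apply Lemma 14 with $g_1=-f'(x)\lambda$ and $g_2=-f(x)$, and absorb these two terms. Together with (18), this gives
$$\|x(t)\|+\|\lambda(t)\|\le Ce^{\mu(t-t_1)}\|\lambda(t_1)\|\le CR_1e^{\mu(t-t_*)}\qquad\text{on }[0,t_1].$$

*Upper bound by $\mu_{\rm lin}$.* Suppose that (16) holds with some $\mu>\mu_{\rm lin}$ for all small nonnegative perturbations. Let $\phi_1$ be an eigenfunction of $\mathcal S$ for $\mu_{\rm lin}$. Choose a bounded $\phi\ge0$ with $\langle\phi,\phi_1\rangle\ne0$.

Take $\varepsilon_T=R\phi$ and let $R\to0$ with $T$ fixed. The controls are uniformly bounded and tend to zero in $L_2$, so $\|x\|_\infty\to0$. By Lemma 14, $(x,\lambda)/R$ converges to the solution of (17) with $g_1=g_2=0$ and terminal value $\phi$. This solution inherits (16). For it, the function $k=\langle\lambda,\phi_1\rangle$ solves $k''=\mu_{\rm lin}^2k$. Hence
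$$k(0)+\langle\phi,\phi_1\rangle=2\cosh(\mu_{\rm lin}T/2)\,k(T/2).$$
By (16), both $k(0)$ and the right-hand side tend to zero as $T\to\infty$. This is a contradiction.

*Upper bound by $\nu$.* Fix $0\le\phi\in C_c^\infty(D)$ with $\|\phi\|=1$, and take $\varepsilon_T=Le^{\nu T}\phi$. For a large fixed $L$, Theorem 10 gives $\|u\|_{L_2((0,1)\times\Omega_c)}\ge1$ for all $T\ge3$. If $\mu>\nu$, the right-hand side of (16) tends to zero as $T\to\infty$, so (16) fails. ∎

**Remark 16.** Replace $f$ by $ef$ with $e>0$, as in the numerical experiments of [11]. Multiplying all variables and data by $e^{1/(p-1)}$ restores (2). Hence $\nu$ and the critical rates for perturbations of unrestricted size are the same for every $e>0$. For $e=0$, Lemma 14 gives every rate below $\mu_{\rm lin}$. If $\nu<\mu_{\rm lin}$, an arbitrarily weak nonlinearity therefore lowers the critical rate by a fixed amount.

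## 6. Examples

In all three examples $\nu<\Lambda$. Thus Theorem 11 holds with the sharp rate $\nu$ for perturbations of arbitrary sign, and for zero data $\mu(L_\infty(\Omega))=\min\{\mu_{\rm lin},\nu\}$.

### 6.1. The cubic equation with a small control region

Let $n=p=3$ and $\Omega_c=B_r(y_0)\Subset\Omega$. As $r\to0$, the functions $X$ decrease to a solution of $\Delta X_0=X_0^3$ in $\Omega\setminus\{y_0\}$ with zero boundary values. By the theorem of Brezis and Véron [4], isolated singularities are removable for $p\ge n/(n-2)$. Hence $X_0=0$. Since $C_c^\infty(\Omega\setminus\{y_0\})$ is dense in $H_0^1(\Omega)$, it follows that $\nu\to\sigma_1$. On the other hand, $\Lambda\ge\frac12(\sigma_1+\sigma_2(\Omega))>\sigma_1$ for all $r$.

For fixed $r$ and $\alpha\to0$, the minimizers defining $\mu_{\rm lin}$ are bounded in $H^2(\Omega)$, and their weak limits vanish in $\Omega_c$. As $H^2(\Omega)\hookrightarrow C(\overline\Omega)$,
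$$\lim_{\alpha\to0}\mu_{\rm lin}\ge\min\{\|\Delta v\|:\ v\in H^2\cap H_0^1(\Omega),\ \|v\|=1,\ v(y_0)=0\}>\sigma_1 .$$
The last inequality is strict because the first eigenfunction is positive at $y_0$. The minimum does not depend on $r$.

Choosing first $r$ and then $\alpha$ small, we obtain $\nu<\min\{\mu_{\rm lin},\Lambda\}$. For every $\mu\in(\nu,\mu_{\rm lin})$, estimate (16) then holds for perturbations in the unit ball and fails for large ones.

### 6.2. High powers in arbitrary dimension

Let Assumption 1 hold with $\Sigma\ne\emptyset$, and let $p\to\infty$. For $\kappa^{p-1}=(4n+24)r^2$, the function $\kappa(r^2-|y-y_0|^2)^{-a}$ is a supersolution in $B_r(y_0)$. Hence $X^{p-1}\le C\rho^{-2}$ with $C$ independent of $p$.

For small $h$, let $H$ be harmonic in $D\cap\{\rho>h\}$, with $H=1$ on $\{\rho=h\}$ and $H=0$ on $\Sigma$. Then $H<1$ in the interior. Since $X$ is subharmonic, $f'(X)\le Cph^{-2}H^{p-1}$, which tends to zero locally uniformly. Thus $\nu\to\sigma_1(D)<\Lambda$.

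As in Section 6.1, $\lim_{\alpha\to0}\mu_{\rm lin}$ is the minimum of $\|\Delta v\|$ over the normalized $v\in H^2\cap H_0^1(\Omega)$ that vanish in $\Omega_c$. Such functions have zero normal derivative on $\Gamma$. By Hopf's lemma, the minimum exceeds $\sigma_1(D)$. So again $\nu<\min\{\mu_{\rm lin},\Lambda\}$ for large $p$ and small $\alpha$.

### 6.3. A case without loss

Let $\Omega=(-1,1)$, $\Omega_c=(-1,0)$ and $p=3$. Two disjoint subintervals of $D=(0,1)$ have total length at most one, which gives $\Lambda=4\pi^2$. Comparison shows that $\sqrt2(y^{-1}-y^2)\le X\le\sqrt2y^{-1}$. Hence
$$6y^{-2}-7.2\le f'(X)\le6y^{-2}.$$
The function $g=y^3(1-y)$ satisfies $-g''+6y^{-2}g=6y^2\ge24g$. Using it as a positive supersolution and as a test function, we obtain $16.8\le\nu\le36$.

The test function $y^2(1-y)(3-2y)$, extended by zero to $\Omega_c$, gives $\mu_{\rm lin}^2\le4536/19<256$ for every $\alpha$. Therefore
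$$\mu_{\rm lin}<16<\nu\le36<\Lambda .$$
For zero data, every rate below $\mu_{\rm lin}$ is valid for perturbations of any size and sign. Here large perturbations decay strictly faster than the linear rate.

## 7. Conclusion and outlook

We have identified the exponent that governs large nonnegative terminal perturbations for heat equations with power absorption and localized control. It is the principal eigenvalue $\nu$ of the linearization at the boundary blow-up solution, and it determines the reach of such perturbations up to an additive constant. For zero data and nonnegative perturbations, the smallness assumption in the sensitivity estimate can be dropped for rates below $\min\{\mu_{\rm lin},\nu\}$, and the estimate fails above this value.

Two questions remain open. First, if $\Lambda<\nu$, our results place the worst-case exponent of sign-changing perturbations only in the interval $[\Lambda,\nu]$. We do not know whether it can be smaller than $\nu$. Second, Lemma 4 uses the monotonicity of $f$. Unstable nonlinearities such as $x^3-c_0x$, which are covered by the local theory of [11], require a different argument.
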